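\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Expf}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\Dl}{\Delta_{\mathrm{loss}}}
\newcommand{\Dc}{\Delta_{\mathrm{constr}}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}

\title{Post-processing under system constraints:\\ a short proof via proximal steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

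\begin{document}
\maketitle

\begin{abstract}
Chzhen, Hebiri and Taturyan showed that $T$ unlabeled observations suffice to post-process a classifier so that it satisfies linear constraints and is nearly optimal, with an error of order $T^{-1/2}$ up to logarithms, on top of the error of the base estimators. Their proof uses strong duality and imports the analysis of a recursively regularized, accelerated stochastic gradient method. We give a short, self-contained proof of this guarantee. The statistical part follows from the entropy bound for the softmax. For the optimization part we use a simpler optimizer, whose analysis consists of expanding two squares. The assumptions, the family of classifiers and the sample budget are unchanged, and the logarithmic factor improves from $\log^{3/2}T$ to $\log T$.
\end{abstract}

\section{Introduction}

Requirements such as demographic parity, a budget on abstentions, or agreement with an earlier model are linear constraints on a randomized classifier. \citet{CHT} enforce any finite family of them by post-processing. They add a linear combination of the estimated costs to the estimated loss, apply a softmax, and learn the coefficients from a stream of unlabeled data.

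Their main result (Lemma~3.5 and Section~4.1 of their paper) has two parts. The first says that any optimizer which makes the gradient mapping of a dual objective small produces a nearly feasible and nearly optimal classifier. It is proved through Sion's minimax theorem and the optimality conditions of an entropic program. The second says that $T$ stochastic gradients bring the gradient mapping down to $\widetilde O(T^{-1/2})$, even when the inverse temperature of the softmax is almost $T$. This is the harder part, because the smoothness constant of the objective is then also almost $T$. It is imported from \citet{TCH}, who build on the \texttt{SGD3} method of \citet{AZ}, its refinement by \citet{Foster}, and the accelerated method \texttt{AC-SA} of \citet{GL}.

In this work we prove both parts from first principles. Our optimizer takes logarithmically many approximate proximal steps and halves the proximal parameter each time. Plain stochastic gradient descent computes each step, with an error that does not depend on the smoothness. One inequality then shows that the squared errors of the steps, suitably scaled, add up.

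\paragraph{Contributions}
Theorem~\ref{thm:main} contains the black-box guarantee of \citet{CHT} and their explicit rates, for their values of the parameters. Its proof relies on no outside result beyond elementary convexity. It needs no duality theorem, no acceleration, no accumulation of regularizers, and no convergence bound in objective value. The explicit rates are obtained by putting Algorithm~\ref{alg:main} in the black box, where \citet{CHT} put \texttt{SGD3}. For completeness, the appendix also recovers the rate for \texttt{SGD3} itself, along known lines. The main proof does not use it.

\paragraph{Organization}
Section~\ref{sec:setup} recalls the problem. Section~\ref{sec:method} bounds the risk and the constraint violation by the gradient mapping. Section~\ref{sec:algo} analyzes the optimizer, proves the main theorem and compares the argument with earlier ones. Section~\ref{sec:flex} gives two by-products.

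\paragraph{Notation}
The Euclidean norm is $\|\cdot\|$. For a matrix $\mathbf A$, the largest Euclidean norm of a column is $\|\mathbf A\|_{1\to2}$, so $\|\mathbf Aq\|\le\|\mathbf A\|_{1\to2}$ for every probability vector $q$. Inequalities between vectors, as well as $\min(\cdot,\cdot)$, $\max(\cdot,\cdot)$ and the $1$-Lipschitz map $w\mapsto(w)_+=\max(w,0)$, are coordinate-wise. We write $\Exp$ for the expectation over a new feature vector $X$, and $\Expf$ for the expectation over the unlabeled sample.

\section{Problem setup}
\label{sec:setup}

Let $X$ be a random feature vector and $\cA$ a finite set of predictions. A randomized classifier $\pi$ measurably assigns to each $x$ a probability vector $\pi(x)$ on $\cA$. Given a loss vector $\bL(x)\in\bbR^{|\cA|}$ and a cost matrix $\bC(x)\in\bbR^{M\times|\cA|}$, the risk and the constraints are
\[
\cR(\pi)=\Exp\scalar{\bL(X)}{\pi(X)},\qquad \cC(\pi)=\Exp[\bC(X)\pi(X)]\in\bbR^M .
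\]
We call $\pi$ \emph{feasible} if $\cC(\pi)\le0$. The goal is to compete in risk with every feasible classifier while keeping $\|(\cC(\pi))_+\|$ small.

We are given estimators $\hat\bL,\hat\bC$ of $\bL,\bC$, and $T$ independent copies of $X$. The estimators are treated as fixed. If they are built from an independent labeled sample, all statements hold conditionally on it. Let $\hat\cR,\hat\cC$ be the plug-in versions of $\cR,\cC$, and set
\[
\Dl=\Exp\|\bL(X)-\hat\bL(X)\|_\infty,\qquad \Dc^2=\Exp\|\bC(X)-\hat\bC(X)\|_{1\to2}^2 .
\]
By Jensen's inequality, every classifier $\pi$ satisfies
\begin{equation}
\label{eq:plugin}
|\cR(\pi)-\hat\cR(\pi)|\le\Dl,\qquad \|\cC(\pi)-\hat\cC(\pi)\|\le\Dc .
\end{equation}

\begin{assumption}
\label{ass:main}
The entries of $\bL(X)$, $\hat\bL(X)$ and $\bC(X)$ are integrable, and $\Exp\|\hat\bC(X)\|_{1\to2}^2\le\sigma^2$ for a given $\sigma>0$. Moreover, $\hat\cC(\bar\pi)<0$ for some classifier $\bar\pi$.
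\end{assumption}

This assumption is in force throughout. \citet{CHT} also assume Slater's condition for the true constraints $\cC$, which the main theorem below does not need.

\section{Proposed methodology}
\label{sec:method}

We work with the classifiers and the dual objective of \citet{CHT}. For $\beta>0$ and $\lambda\in\bbR^M$, let $s_\lambda(x)=\hat\bL(x)+\hat\bC(x)^\top\lambda$ and
\[
\hat\pi_\lambda(x)_a\propto e^{-\beta s_\lambda(x)_a},\qquad
\hat F(\lambda)=\Exp\Big[\frac1\beta\log\sum_{a\in\cA}e^{-\beta s_\lambda(X)_a}\Big].
\]
The integrand has gradient $g(\lambda;x)=-\hat\bC(x)\hat\pi_\lambda(x)$, of norm at most $\|\hat\bC(x)\|_{1\to2}$. Its Hessian is $\beta$ times the covariance matrix of a column of $\hat\bC(x)$ drawn from $\hat\pi_\lambda(x)$, so its eigenvalues lie in $[0,\beta\|\hat\bC(x)\|_{1\to2}^2]$. We may therefore differentiate under the expectation. Hence $\hat F$ is convex, its gradient $h=\nabla\hat F$ is $\beta\sigma^2$-Lipschitz, and
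\begin{equation}
\label{eq:grad}
h(\lambda)=\Exp\, g(\lambda;X)=-\hat\cC(\hat\pi_\lambda),\qquad \|h(\lambda)\|^2\le\Exp\|g(\lambda;X)\|^2\le\sigma^2 .
\end{equation}
Since $\hat F(\lambda)\ge-\hat\cR(\bar\pi)-\scalar{\lambda}{\hat\cC(\bar\pi)}$, the function $\hat F$ is coercive on $\bbR^M_+$. We fix any minimizer $\tilde\lambda$ of $\hat F$ on $\bbR^M_+$. For $\alpha>0$, the gradient mapping is
\begin{equation}
\label{eq:G}
G_\alpha(\lambda)=\frac{\lambda-(\lambda-\alpha h(\lambda))_+}{\alpha}=\min\big(\lambda/\alpha,\,h(\lambda)\big).
\end{equation}

The next lemma contains Lemma~3.5 of \citet{CHT}, because $\scalar{\lambda}{\cC(\pi)}\le0$ for feasible $\pi$. The first bound is proved as in their paper. For the second we compare $\hat\pi_\lambda$ directly with $\pi$, so the solution of the entropic program never appears.

\begin{lemma}[Risk and constraints]
\label{lem:stat}
For all $\alpha,\beta>0$, all $\lambda\ge0$ and every classifier $\pi$,
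\begin{align*}
\|(\cC(\hat\pi_\lambda))_+\|&\le\|G_\alpha(\lambda)\|+\Dc,\\
\cR(\hat\pi_\lambda)&\le\cR(\pi)+\scalar{\lambda}{\cC(\pi)}+\big(\|\lambda\|+\alpha\,\Exp\|\hat\bC(X)\|_{1\to2}\big)\|G_\alpha(\lambda)\|\\
&\qquad+2\Dl+\Dc\|\lambda\|+\frac{\log|\cA|}{\beta}.
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:grad} and \eqref{eq:G}, $\hat\cC(\hat\pi_\lambda)=-h(\lambda)\le-G_\alpha(\lambda)$. With \eqref{eq:plugin}, this gives the first bound.

Fix $x$ and write $s=s_\lambda(x)$ and $q=\hat\pi_\lambda(x)$. For all $a,b\in\cA$ we have $\beta(s_a-s_b)=\log(q_b/q_a)\le-\log q_a$. Average over $a\sim q$ and $b\sim\pi(x)$, bound the entropy of $q$ by $\log|\cA|$, and integrate over $x$. This gives
\[
\hat\cR(\hat\pi_\lambda)\le\hat\cR(\pi)+\scalar{\lambda}{\hat\cC(\pi)}+\scalar{\lambda}{h(\lambda)}+\frac{\log|\cA|}{\beta}.
\]
The product of two numbers is their minimum times their maximum, so
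\[
\scalar{\lambda}{h(\lambda)}=\big\langle G_\alpha(\lambda),\,\max(\lambda,\alpha h(\lambda))\big\rangle\le\|G_\alpha(\lambda)\|\big(\|\lambda\|+\alpha\|h(\lambda)\|\big).
\]
The second bound now follows from $\|h(\lambda)\|\le\Exp\|\hat\bC(X)\|_{1\to2}$ and \eqref{eq:plugin}.
\end{proof}

\section{Proposed algorithm}
\label{sec:algo}

It remains to make $G_\alpha$ small. Algorithm~\ref{alg:main} does this in one pass over the data, with at most $T$ stochastic gradients.

\begin{algorithm}[ht]
\caption{Post-processing by halving proximal steps}
\label{alg:main}
\DontPrintSemicolon
\KwIn{sample size $T$; parameters $\beta,\sigma$; estimators $\hat\bL,\hat\bC$.}
Set $J=\lfloor2\log_2\beta\rfloor$, $n=\lfloor T/J\rfloor$ and $z_0=0$.\;
\For{$k=1,\dots,J$}{
Set $\tau_k=2^{-k}\beta/\sigma^2$ and $u_0=z_{k-1}$.\;
\For{$t=1,\dots,n$}{
Draw a new $X$ and set $u_t=\Big(\big(1-\tfrac1t\big)u_{t-1}+\tfrac1t\big(z_{k-1}-\tau_k\,g(u_{t-1};X)\big)\Big)_+$.\;
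}
Set $z_k=u_n$.\;
}
\Return{$\hat\lambda=z_J$ and the classifier $\hat\pi_{\hat\lambda}$.}
\end{algorithm}

Call $v$ a \emph{residual at} $p$ if
\begin{equation}
\label{eq:res}
\min\big(p,\,h(p)-v\big)=0,
\end{equation}
that is, if $p$ and $h(p)-v$ are nonnegative and orthogonal. Residuals are the subgradients of $\hat F$ restricted to $\bbR^M_+$. If $v,v'$ are residuals at $p,p'$, then by convexity
\begin{equation}
\label{eq:mono}
\scalar{v-v'}{p-p'}=\scalar{h(p)-h(p')}{p-p'}+\scalar{h(p)-v}{p'}+\scalar{h(p')-v'}{p}\ge0 .
\end{equation}
Moreover $\min(p/\alpha,h(p)-v)=0$. Subtract this from \eqref{eq:G}. Since $\min$ is $1$-Lipschitz in each argument, we get for every $\lambda$
\begin{equation}
\label{eq:near}
\|G_\alpha(\lambda)\|\le\|v\|+\big(\alpha^{-1}+\beta\sigma^2\big)\|\lambda-p\| .
\end{equation}
So it suffices to end close to a point with a small residual. The candidates are the exact proximal points. Set $p_0=\tilde\lambda$, $v_0=0$ and, for $1\le k\le J$,
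\[
p_k=\operatorname*{arg\,min}_{\lambda\ge0}\Big\{\hat F(\lambda)+\frac{\|\lambda-z_{k-1}\|^2}{2\tau_k}\Big\},\qquad v_k=\frac{z_{k-1}-p_k}{\tau_k}.
\]
For every $k\ge0$, the first-order optimality condition says that $v_k$ is a residual at $p_k$. The next two lemmas show that $z_k$ is close to $p_k$ and that $v_k$ stays small.

\begin{lemma}[Error of one stage]
\label{lem:inner}
For $1\le k\le J$, it holds that $\Expf\|z_k-p_k\|^2\le4\tau_k^2\sigma^2/n$.
\end{lemma}

\begin{proof}
Condition on the earlier stages, and write $z,p,v,\tau$ for $z_{k-1},p_k,v_k,\tau_k$. By \eqref{eq:res}, the point $p$ is fixed by the noiseless update:
\[
p=\Big(p-\tfrac\tau t\big(h(p)-v\big)\Big)_+=\Big(\big(1-\tfrac1t\big)p+\tfrac1t\big(z-\tau h(p)\big)\Big)_+ .
\]
Subtracting this from the definition of $u_t$ gives
\[
t\,\|u_t-p\|\le\big\|(t-1)(u_{t-1}-p)-\tau\big(g(u_{t-1};X)-h(p)\big)\big\| .
\]
Square both sides. Given the past, the cross term has mean $-2\tau(t-1)\scalar{u_{t-1}-p}{h(u_{t-1})-h(p)}$, which is nonpositive by convexity. By \eqref{eq:grad}, $\Exp\|g(u_{t-1};X)-h(p)\|^2\le4\sigma^2$. Hence
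\[
t^2\,\Expf\|u_t-p\|^2\le(t-1)^2\,\Expf\|u_{t-1}-p\|^2+4\tau^2\sigma^2 .
\]
Sum over $t=1,\dots,n$ and divide by $n^2$.
\end{proof}

\begin{lemma}[Growth of the residual]
\label{lem:outer}
For $1\le k\le J$, it holds that
\[
\|v_k\|^2\le\|v_{k-1}\|^2+\|z_{k-1}-p_{k-1}\|^2/\tau_k^2 .
\]
\end{lemma}

\begin{proof}
Let $d=(p_k-p_{k-1})/\tau_k$, so that $(z_{k-1}-p_{k-1})/\tau_k=v_k+d$. By \eqref{eq:mono}, $\scalar{v_k}{d}\ge\scalar{v_{k-1}}{d}$. Therefore
\[
\|v_k+d\|^2\ge\|v_k\|^2+2\scalar{v_{k-1}}{d}+\|d\|^2\ge\|v_k\|^2-\|v_{k-1}\|^2 .\qedhere
\]
\end{proof}

\subsection{Black-box reduction and explicit rates}

We can now state and prove the main result.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}
\item[(i)] Let $\alpha,\beta>0$, and let $\hat\lambda\ge0$ be the output of any optimizer with $(\Expf\|G_\alpha(\hat\lambda)\|^2)^{1/2}\le\Psi$. Then
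\[
\Expf\|(\cC(\hat\pi_{\hat\lambda}))_+\|\le\Psi+\Dc,
\]
and, for every feasible $\pi$,
\[
\Expf\,\cR(\hat\pi_{\hat\lambda})\le\cR(\pi)+\sqrt{\Expf(\|\hat\lambda\|+\alpha\sigma)^2}\;\Psi+2\Dl+\Dc\,\Expf\|\hat\lambda\|+\frac{\log|\cA|}{\beta}.
\]
\item[(ii)] Let $\beta\ge\sqrt2$, $T\ge J=\lfloor2\log_2\beta\rfloor$ and $\alpha=\beta/(2^{J+3}\sigma^2)$. Then (i) applies to Algorithm~\ref{alg:main} with
\[
\Psi=\frac{29\,\sigma J}{\sqrt T}+\frac{2\sigma^2\|\tilde\lambda\|}{\beta}.
\]
In particular, for $T\ge70$ and $\beta=T/(8\log_2T)$,
\[
\Psi\le58\log_2T\cdot\frac{\sigma}{\sqrt T}\Big(1+\frac{\sigma}{\sqrt T}\|\tilde\lambda\|\Big)
\quad\text{and}\quad
\frac{\log|\cA|}{\beta}=\frac{8\log_2T\cdot\log|\cA|}{T}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (i).} Take expectations in Lemma~\ref{lem:stat}. Use $\scalar{\hat\lambda}{\cC(\pi)}\le0$, the bound $\Exp\|\hat\bC(X)\|_{1\to2}\le\sigma$, and the Cauchy--Schwarz inequality.

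\textbf{Part (ii).} Sum Lemma~\ref{lem:outer} over $k$, starting from $v_0=0$ and $z_0-p_0=-\tilde\lambda$. For $k\ge2$ we have $\tau_{k-1}=2\tau_k$, so Lemma~\ref{lem:inner} gives
\[
\Expf\|v_J\|^2\le\frac{\|\tilde\lambda\|^2}{\tau_1^2}+\frac{16(J-1)\sigma^2}{n}.
\]
Since $\alpha=\tau_J/8$ and $\beta\sigma^2\tau_J=2^{-J}\beta^2<2$, inequality \eqref{eq:near} gives $\|G_\alpha(z_J)\|\le\|v_J\|+10\|z_J-p_J\|/\tau_J$. By Minkowski's inequality and Lemma~\ref{lem:inner},
\[
\big(\Expf\|G_\alpha(z_J)\|^2\big)^{1/2}\le\frac{2\sigma^2\|\tilde\lambda\|}{\beta}+\big(4\sqrt{J-1}+20\big)\frac{\sigma}{\sqrt n}.
\]
The last term is at most $29\sigma J/\sqrt T$, because $4\sqrt{J-1}+20\le\sqrt{416J}$ and $n\ge T/(2J)$. Finally, if $T\ge70$ and $\beta=T/(8\log_2T)$, then $\beta\ge\sqrt2$ and $J\le2\log_2T\le T$.
\end{proof}

With $\sigma^2=\Exp\|\hat\bC(X)\|_{1\to2}^2$ and $\beta=T/(8\log_2T)$, the values of $\alpha$ and $J$ are exactly those of \citet{CHT}, and Theorem~\ref{thm:main} gives their two final bounds. The leading term of $\Psi$ carries $\log T$ here and $\log^{3/2}T$ there.

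\subsection{Related works}

\paragraph{Comparison to \citet{CHT} and \citet{TCH}.}
The family $\hat\pi_\lambda$, the objective $\hat F$, and the insight that the gradient mapping controls both risk and feasibility come from these two papers. The risk bound of \citet{CHT} passes through the solution of the entropic program. This requires strong duality, the Karush--Kuhn--Tucker conditions, a separate bound on the risk of that solution, and a comparison of the true and estimated dual objectives. Lemma~\ref{lem:stat} replaces these steps by one pointwise inequality. Lemmas~\ref{lem:inner} and~\ref{lem:outer} replace the optimization theorem that they import.

\paragraph{Comparison to recursive regularization.}
The idea of making gradients small with logarithmically many stages of geometrically increasing regularization is due to \citet{AZ}. In his scheme every stage adds a quadratic term and keeps the earlier ones. The same holds in \citet{Foster}, in the deterministic method of \citet{LOZ}, and in the extension to monotone problems by \citet{Alacaoglu}; see also \citet{JLZ} and \citet{LK}. The usual analysis bounds the final residual by a weighted sum of the errors of the stages, and combines this with a convergence theorem for an inner solver.

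The closest work is that of \citet{DD}. Like us, they use a bound on the second moment of the stochastic gradients and need no acceleration. They work on a bounded domain, keep all the regularizers, and quote a bound in objective value for averaged stochastic gradient descent. They then relate the Moreau envelopes of the regularized and original functions. Here only one quadratic is present at a time, and the error of a stage is bounded independently of the previous stages. Lemma~\ref{lem:outer} then adds the squares of the errors rather than the errors themselves, which saves the factor $\sqrt{\log T}$. The second-moment bound \eqref{eq:grad} is essential to Lemma~\ref{lem:inner}. It is automatic in the post-processing problem, whereas \texttt{SGD3} also covers objectives for which only the variance is bounded.

\paragraph{Origin of the ingredients.}
Recentering a single, geometrically growing quadratic at the last output is the iterative localization of \citet{FKT}, who use it to bound the excess loss under differential privacy. Lemma~\ref{lem:inner} adapts the classical distance recursion for stochastic gradient descent on strongly convex functions \citep{NJLS,RSS}. Lemma~\ref{lem:outer} is a one-step analogue of the regularization estimate for gradient flows \citep{AGS}. When $z_{k-1}=p_{k-1}$, it reduces to the familiar fact that the residuals of the proximal point method do not increase \citep{BL}. Our contribution is the observation that these two inequalities together give the whole stationarity guarantee.

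\section{Flexibility of the argument: two by-products}
\label{sec:flex}

First, Theorem~\ref{thm:main} does not force $\beta$ to be smaller than $T$. For any fixed $r\ge1$ and large $T$, the choice $\beta=T^r$ gives $\Psi\le58r\sigma\log_2T/\sqrt T+2\sigma^2\|\tilde\lambda\|/T^r$. A much more concentrated classifier thus costs only a constant factor in $\Psi$.

Second, the risk bound in Theorem~\ref{thm:main}, like that of \citet{CHT}, involves the norm of the output $\hat\lambda$. Under their Slater condition on $\cC$, this norm can be removed for every optimizer, by the standard device of mixing with a strictly feasible classifier.

\begin{corollary}
Suppose that all coordinates of $\cC(\pi_0)$ are at most $-\gamma<0$ for some classifier $\pi_0$, and let $B=\Exp[\max_a\bL(X)_a-\min_a\bL(X)_a]$. In the setting of Theorem~\ref{thm:main}(i), every feasible $\pi$ satisfies
\[
\Expf\,\cR(\hat\pi_{\hat\lambda})\le\cR(\pi)+\frac B\gamma(\Psi+\Dc)+\alpha\sigma\Psi+2\Dl+\frac{\log|\cA|}{\beta}.
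\]
\end{corollary}

\begin{proof}
Fix $\lambda\ge0$ and let $\theta=(\|G_\alpha(\lambda)\|+\Dc)/\gamma$. It suffices to show that
\[
\cR(\hat\pi_\lambda)\le\cR(\pi)+\theta B+\alpha\sigma\|G_\alpha(\lambda)\|+2\Dl+\beta^{-1}\log|\cA| .
\]
Any two risks differ by at most $B$, which settles the case $\theta>1$. If $\theta\le1$, apply Lemma~\ref{lem:stat} to $\pi'=(1-\theta)\pi+\theta\pi_0$. We have $\cR(\pi')\le\cR(\pi)+\theta B$, and $\scalar{\lambda}{\cC(\pi')}\le-\theta\gamma\|\lambda\|$ cancels both terms that contain $\|\lambda\|$.
\end{proof}

\section{Conclusion}

The post-processing guarantee of \citet{CHT} follows from three elementary facts. A softmax nearly minimizes its scores, stochastic gradient descent approximates a proximal point regardless of smoothness, and the squared errors of successive proximal steps add up. We have not addressed whether the remaining factor $\log T$ is necessary.

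\appendix

\section{The rate for \texttt{SGD3}}

This appendix is not needed for Theorem~\ref{thm:main}. It uses \eqref{eq:mono} and \eqref{eq:near} to recover the rate for the optimizer chosen by \citet{CHT}. The argument is a condensed form of that of \citet{AZ} and \citet{Foster}; compare also \citet[Proposition~D.3]{LK}.

We quote one result of \citet{GL}. Let $\Phi$ be $m$-strongly convex with $H$-Lipschitz gradient on a closed convex set, let $p$ be its minimizer there, and suppose that its stochastic gradients are unbiased with variance at most $\sigma^2$. Then $n$ steps of \texttt{AC-SA} with parameters $(m,H)$, started at $y$, return a point $y'$ with
\begin{equation}
\label{eq:acsa}
\Expf\,\Phi(y')-\Phi(p)\le c\Big(\frac{H\|y-p\|^2}{n^2}+\frac{\sigma^2}{mn}\Big).
\end{equation}
Here and below, $c$ is an absolute constant that may change from line to line.

Take $T\ge70$, $\beta=T/(8\log_2T)$, and $J,n,\alpha$ as in Section~\ref{sec:algo}. Set $L=2\beta\sigma^2$, $\mu_k=2^{k+1}\sigma^2/\beta$ and $z_0=0$. For $k=0,\dots,J-1$, \texttt{SGD3} obtains $z_{k+1}$ by $n$ steps of \texttt{AC-SA}, started at $z_k$ and run with parameters $(\mu_k,2(L+\mu_0))$, on the function
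\[
F^{(k)}(\lambda)=\hat F(\lambda)+\sum_{i=0}^k\frac{\mu_i}2\|\lambda-z_i\|^2,\qquad\lambda\ge0 .
\]
These parameters are valid because $S_k=\mu_0+\dots+\mu_k$ satisfies $\mu_k\le S_k\le\mu_J\le L$.

\begin{proposition}
Theorem~\ref{thm:main}(i) applies to the output $z_J$ of \texttt{SGD3} with
\[
\Psi=c\big(\sigma J^{3/2}/\sqrt T+\sigma^2\|\tilde\lambda\|/\beta\big).
\]
\end{proposition}

\begin{proof}
Let $p_0=\tilde\lambda$ and let $p_{k+1}$ minimize $F^{(k)}$ on $\bbR^M_+$. Then $v_k=\sum_{i<k}\mu_i(z_i-p_k)$ is a residual at $p_k$, and
\[
(v_{k+1}-v_k)+S_k(p_{k+1}-p_k)=\mu_k(z_k-p_k).
\]
By \eqref{eq:mono}, the two terms on the left have a nonnegative inner product, so each has norm at most $\mu_k\|z_k-p_k\|$. Put $a_k=\mu_k(\Expf\|z_k-p_k\|^2)^{1/2}$. The bound on the first term, together with \eqref{eq:near} and $\alpha^{-1}+\beta\sigma^2\le5\mu_J$, gives
\[
\big(\Expf\|G_\alpha(z_J)\|^2\big)^{1/2}\le5(a_0+\dots+a_J).
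\]
The bound on the second term gives $\|z_k-p_{k+1}\|\le2\|z_k-p_k\|$. Also $T/J\ge4\beta$, so $n^2\ge\beta^2=L/\mu_0$. Strong convexity and \eqref{eq:acsa} then yield
\[
a_{k+1}\le c\,2^{-k/2}a_k+c\,\sigma/\sqrt n .
\]
The coefficient $c\,2^{-k/2}$ is at most $1/2$ once $k$ exceeds an absolute constant. Hence $a_k\le c(2^{-k}a_0+\sigma/\sqrt n)$ for all $k$. Sum over $k$, and use $a_0=2\sigma^2\|\tilde\lambda\|/\beta$ and $n\ge T/(2J)$.
\end{proof}

\end{document}
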